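# On entropy estimation by the m-spacing method from dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for the m-spacing entropy estimator, with m fixed, computed from a stationary sequence. The sequence must mix, in a coupling sense, at a rate $k^{-a}$ with $a>1$, and must have few near ties. Its marginal density may vanish or be unbounded, provided that the variation of its logarithm is controlled. Joint densities need not exist. Besides the two expected terms, the variance contains a third nonnegative term. We compute it and give a necessary and sufficient condition for it to disappear. It is positive for orbits of smooth expanding maps with full branches. It can also oscillate, so that there is no limit law even for a 1-dependent sequence. The theorem fails for $a=1$.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations of a strictly stationary real sequence $(X_i)_{i\in\mathbb Z}$ with unknown marginal density $p$ and distribution function $F$. The entropy $H(p)=-\int p\log p$ is commonly estimated by

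$$\widehat H_m=\frac1n\sum_{i=1}^{n-m}\log\frac{n[X_{(i+m)}-X_{(i)}]}{m},$$

where $X_{(1)}\le\dots\le X_{(n)}$ is the ordered sample and $m\ge1$ is fixed. With $\Psi$ the digamma function, we study

$$Z_n=\sqrt n\,\big[\widehat H_m-H(p)-\Psi(m)+\log m\big].$$

For independent data, the usual tool is the representation of uniform spacings by independent exponential variables (see Pyke [17]). The basic result is the following.

**Theorem 1** (Cressie [5]). *If the $X_i$ are independent and uniform on $[0,1]$, then $Z_n\to\mathcal N(0,\Sigma^2)$ in distribution, where*

$$\Sigma^2=(2m^2-2m+1)\Psi'(m)-2m+1 .$$

El Haje Hussein and Golubev [9] showed that for independent data the limit is $\mathcal N(0,\operatorname{Var}\log p(X_1)+\Sigma^2)$ for a class of smooth densities that may vanish or have unbounded support. They point to the testing of random number generators as an application. There, as in time series analysis, independence cannot be taken for granted, and without it the exponential representation is lost.

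Let us see heuristically what to expect. Put $U_i=F(X_i)$. Then

$$n\widehat H_m\approx-\sum_i\log p(X_i)+\sum_i\log\frac{n[U_{(i+m)}-U_{(i)}]}{m}.$$

The first sum has variance about $n\sigma^2$, where

$$\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\log p(X_0),\log p(X_k)\big).\tag{1}$$

The second sum involves only observations whose values differ by about $1/n$. These are typically far apart in time, hence almost independent. This suggests the limit $\mathcal N(0,\sigma^2+\Sigma^2)$, which we call *standard*.

The guess can be wrong. If $X_{i+1}=2X_i \bmod 1$ and $X_i$ is close to $X_j$, then $X_{i+1}$ is close to $X_{j+1}$. Thus one short spacing creates others in distant parts of the interval. The size of this effect is measured by the correlation integrals

$$C_k(r)=\mathbf P\big\{|U_0-U_0'|\le r,\ |U_k-U_k'|\le r\big\},$$

where $(U_i')$ is an independent copy of $(U_i)$.

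Gaussian limits for spacings go back to Darling [6]; see also [1, 11, 16], and [3, 7] for nearest neighbour estimators. All these papers assume independence. For dependent data, Young and Dunson [19] prove consistency of a nearest neighbour estimator. Rudnick and Zaharescu [18] show that the spacings of lacunary sequences such as $2^ix \bmod 1$ have a Poisson limit distribution for almost every $x$. Both are first order results. Correlation integrals come from [10], and a central limit theorem for their empirical versions at a fixed radius is in [8]. Variance inflation caused by overlapping words is familiar in discrete tests of generators [15]. We know of no central limit theorem for spacings of fixed order of a general dependent sequence.

The main goal of this paper is to prove one. Under conditions A–C of Section 2, on mixing, on near ties and on $p$, Theorems 2 and 3 state that

$$\frac{Z_n}{\sqrt{\sigma^2+\Sigma^2+\Gamma_n}}\xrightarrow{\mathcal D}\mathcal N(0,1)$$

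for an explicit bounded sequence $\Gamma_n\ge0$, and that *the limit is standard if and only if $C_k(r)=o(r)$ for every $k\ge1$*. When near ties at distance $r$ have probability $O(r)$, any mixing rate $k^{-a}$ with $a>1$ is enough, and $a=1$ is not.

The proof combines classical devices: Lindeberg's replacement, Bernstein's blocks and Poisson approximation. We reveal the observations in their time order, replacing those not yet seen by independent ones. The resulting decomposition resembles the martingale representation of Poisson functionals [14]. Its advantage is that the variance can be found from a first order Poisson approximation of two counts.

Throughout, $C$ is a generic constant, and $x\lesssim y$ means $x\le C(\log n)^Cy$.

## 2. Martingale approximation of the m-spacing entropy estimator

Let $\mathcal F_j=\sigma(U_i,\ i\le j)$, and let $\mu_k$, $k\in\mathbb Z$, be the law of $(U_0,U_k)$. We use the following conditions.

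- **A.** There are $a>1$ and $\rho\in(0,1)$ such that, for each $k\ge1$, some extension of the probability space carries a copy $(U_i')$ of $(U_i)$ that is independent of $\mathcal F_0$ and satisfies
$$\mathbf P\Big\{\sup_{i\ge k}|U_i-U_i'|>\rho^k\Big\}\le Ck^{-a}.$$
- **B.** For some $\gamma\le1$ with $a(2\gamma-1)>1$,
$$\sup_{k\ge1}\mathbf P\{|U_k-U_0|\le r\}\le Cr^\gamma,\qquad r>0 .$$
- **C.** There is a finite set $E\subset[0,1]$ containing $0$ and $1$ such that, for all $\delta\in(0,1/2)$, $p$ is positive on $\mathbb Q_\delta=\{x:\operatorname{dist}(F(x),E)\ge\delta\}$, and the total variation of $\log p$ on each component of $\mathbb Q_\delta$ is at most $C\log^C(1/\delta)$.

By Berbee's coupling lemma [2], A holds for absolutely regular sequences with $\beta(k)=O(k^{-a})$. The tolerance $\rho^k$ also admits sequences that are not mixing in the usual sense. Our conclusions are invariant under time reversal, so A may be checked in either direction of time. Condition C holds for every density with finitely many monotone pieces and $\mathbf Ep^{\pm\varepsilon}(X_0)<\infty$ for some $\varepsilon>0$ (Lemma 7).

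We regard the $U_i$ as points of the circle $\mathbb R/\mathbb Z$ with distance $d$. Condition B remains true for this distance. Put $t_0=n^{-3}$ and $t_1=\log^2n$. In formulas, $A=(x,x+s/n]$ and $B=(y,y+t/n]$ denote arcs, so that $s=n|A|$ and $t=n|B|$. Define a measure on arcs by

$$\Lambda(dA)=n\,dx\,\frac{ds}{s^2},\qquad t_0\le s\le t_1 .$$

For every $u$,

$$\Lambda\{A:u\in A\}=\log(t_1/t_0)\le C\log n.\tag{2}$$

Let $N_j(A)=\#\{1\le i\le j:U_i\in A\}$. Let $N_j^*(A)$ be the same count for an auxiliary independent sequence of i.i.d. uniform variables, and let $\mathbf E^*$ denote averaging over that sequence. With $g(N)=(N-m)_+$ and $\Delta g(N)=g(N+1)-g(N)$, put

$$V=\int g(N_n(A))\,\Lambda(dA),\qquad v^*=\int \mathbf E^*g(N_n^*(A))\,\Lambda(dA),$$

$$f_j(u)=\int_{A\ni u}\mathbf E^*\Delta g\big(N_j(A)+N^*_{n-1-j}(A)\big)\,\Lambda(dA),\qquad 0\le j<n.\tag{3}$$

The function $f_j$ is $\mathcal F_j$-measurable. Let $\psi(u)=-\log p(F^{-1}(u))$, let $\psi_n$ be its Lipschitz approximation from Lemma 7, and set

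$$h_j=\psi_n-f_j .$$

For a function $h$ on the circle, write $\bar h=h-\int h$ and

$$\operatorname{cov}_k(h)=\int\bar h(x)\bar h(y)\,\mu_k(dx,dy),\qquad Q(h)=\sum_{|k|\le K}\operatorname{cov}_k(h).$$

Here $K=\lceil\log^Mn\rceil$, with a sufficiently large constant $M\ge2$. Finally, by B we can fix exponents with

$$\frac1{2a}<\alpha_1<\alpha_2<\gamma-\frac12 .$$

Put $q=\lceil n^{\alpha_1}\rceil$, $l=\lceil n^{\alpha_2}\rceil$ and $j_b=b(q+l)$. Sums over $b$ run over $0\le b<\lfloor n/(q+l)\rfloor$. Each of $l$, $ln^{1-\gamma}$ and $nq^{-a}$ is smaller than $\sqrt n$ by a power of $n$.

The main fact of this section is the following lemma.

**Lemma 1.** *Under A–C, $Z_n=n^{-1/2}\sum_bY_b+o_P(1)$, where $Y_b$ is $\mathcal F_{j_{b+1}}$-measurable, $\mathbf E(Y_b\mid\mathcal F_{j_b})=0$, $|Y_b|\lesssim l$, and*

$$\sum_b\mathbf E\big|\mathbf E(Y_b^2\mid\mathcal F_{j_b})-l\,Q(h_{j_b})\big|=o(n).$$

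### 2.1. Auxiliary lemmas

Conditions A–C are in force in the rest of Sections 2 and 3.

**Lemma 2.** *Let $\Phi$ be an $\mathcal F_j$-measurable random function on $[0,1]^r$, bounded by $b_0$ and Lipschitz with constant $b_1$ in the maximum norm. Let $P_r$ be the law of $(U_1,\dots,U_r)$. Then*

$$\mathbf E\Big|\mathbf E\big[\Phi(U_{j+k},\dots,U_{j+k+r-1})\mid\mathcal F_j\big]-\int\Phi\,dP_r\Big|\le Cb_0k^{-a}+b_1\rho^k .$$

*Moreover, for $k\ge1$ we have $\mu_k=\mu_k'+\nu_k$ with nonnegative measures such that*

$$\mu_k'(A\times B)\le|A|\,(|B|+2\rho^k),\qquad \nu_k([0,1]^2)\le Ck^{-a}.\tag{4}$$

*The same holds for $\mu_{-k}$ with the two coordinates exchanged.*

**Proof.** By stationarity take $j=0$. The integral equals $\mathbf E[\Phi(U'_k,\dots,U'_{k+r-1})\mid\mathcal F_0]$, so the first claim follows from A. For the second, let $\nu_k$ be the law of $(U_0,U_k)$ restricted to the event $|U_k-U_k'|>\rho^k$. □

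The next lemma takes the place of the exponential representation. We need it for a slightly more general statistic.

**Lemma 3.** *Define $V$, $v^*$ and $f_j$ as above, using any $g$ with $|\Delta g|\le1$ and any measure $\Lambda(dA)=n\,dx\,w(ds)$, where $w$ is carried by $[t_0,t_1]$ and $\int s\,w(ds)\lesssim1$. Then:*

1. *$|f_j|\lesssim1$, and $f_j(u)$ is Lipschitz with constant $\lesssim n^4$ in $u$ and in each $U_i$;*
2. *for nonrandom indices with $\max(0,i-L)\le j(i)<i$,*
$$\mathbf E\Big|V-v^*-\sum_{i=1}^n\bar f_{j(i)}(U_i)\Big|\lesssim Ln^{1-\gamma};$$
3. *$\mathbf EV-v^*=o(\sqrt n)$.*

**Proof.** The arcs containing a given point have measure $\int s\,w(ds)\lesssim1$. Those containing exactly one of $u,u'$ have measure at most $2n\,d(u,u')\int w(ds)\lesssim n^4d(u,u')$. This proves the first claim.

Let $M_i=\int\mathbf E^*g(N_i(A)+N^*_{n-i}(A))\,\Lambda(dA)$. Then $M_0=v^*$, $M_n=V$, and

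$$M_i-M_{i-1}=\int\big(\mathbf 1_A(U_i)-|A|\big)\,\mathbf E^*\Delta g\big(N_{i-1}(A)+N^*_{n-i}(A)\big)\,\Lambda(dA)=\bar f_{i-1}(U_i).$$

Passing from $f_{j-1}$ to $f_j$ replaces one auxiliary point by $U_j$. Therefore

$$|f_j(u)-f_{j-1}(u)|\le2\int_{A\ni u}\big(\mathbf 1_A(U_j)+|A|\big)\,\Lambda(dA)\lesssim\mathbf 1\{d(u,U_j)\le t_1/n\}+\frac1n .$$

By B, $\mathbf E|\bar f_j(U_i)-\bar f_{j-1}(U_i)|\lesssim n^{-\gamma}$ for $j<i$. Summing over $j(i)<j<i$ and over $i$ gives the second claim.

Taking $j(i)=\max(0,i-q)$ and using Lemma 2, we get $|\mathbf EV-v^*|\lesssim qn^{1-\gamma}+nq^{-a}+q$. This gives the third claim. □

**Lemma 4.** *For the original $g$ and $\Lambda$,*

$$\sqrt n\,Z_n=\sum_{i=1}^n\bar\psi_n(U_i)-(V-v^*)+o_P(\sqrt n).$$

**Proof.** Let $D_i/n$, $1\le i\le n$, be the length of the arc from $U_{(i)}$ to its $m$-th successor on the circle. Then $\sum D_i=mn$.

*Removing the density.* Put $\delta=n^{-2}$. With probability tending to one, all $U_i$ are at distance at least $2\delta$ from $E$ and all $D_i\ge t_0$. Indeed, by B the latter fails with probability at most $Cn^{2-4\gamma}$. We work on this event.

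If $[U_{(i)},U_{(i+m)}]$ contains no point of $E$, then

$$\Big|\log\frac{X_{(i+m)}-X_{(i)}}{U_{(i+m)}-U_{(i)}}-\psi(U_{(i)})\Big|$$

is at most the oscillation of $\log p$ on $[X_{(i)},X_{(i+m)}]$. These intervals overlap at most $m$-fold, so by C the oscillations have sum $\lesssim1$.

Only a bounded number of indices remain, counting those with $i>n-m$. For them $|\psi(U_{(i)})|+|\log D_i|\lesssim1$. When $i\le n-m$, we also have $|\log(X_{(i+m)}-X_{(i)})|\lesssim1$. To see this, note that the spacing contains a subinterval of $\mathbb Q_\delta$ of probability $\delta$, that it lies in $[F^{-1}(\delta),F^{-1}(1-\delta)]$, and that $|\log p|\lesssim1$ on $\mathbb Q_\delta$. Hence

$$n\widehat H_m=\sum_{i=1}^n\psi(U_i)+\sum_{i=1}^n\log D_i-n\log m+o_P(\sqrt n).\tag{5}$$

*Passing to counts.* An arc with $N$ sample points contains $(N-m)_+$ whole $m$-spacings. Thus, for $A=(x,x+s/n]$,

$$\sum_i(s-D_i)_+=n\int_0^1(N_n(A)-m)_+\,dx,\qquad \sum_i(D_i-s)_+=n\int_0^1(m-N_n(A))_+\,dx.\tag{6}$$

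The second identity follows from the first because $\int_0^1N_n(A)\,dx=s$. Put

$$\chi(D)=\log t_1-1+\frac D{t_1}-\int_{t_0}^{t_1}(s-D)_+\,\frac{ds}{s^2}.$$

Direct integration gives

$$0\le\chi(D)-\log D\le\log_+(t_0/D)+(D-t_1)_+/t_1.\tag{7}$$

By (6), $\sum\chi(D_i)+V$ is a constant depending only on $n$ and $m$.

We find this constant by taking expectations for an i.i.d. uniform sample. There the arc from a given observation to its $m$-th successor has the $\mathrm{Beta}(m,n-m)$ law. So the expectation of $\sum\log D_i$ is $n[\log n+\Psi(m)-\Psi(n)]=n\Psi(m)+O(1)$, and the errors in (7) have total expectation $o(1)$. The constant is therefore $v^*+n\Psi(m)+O(1)$.

Return to the dependent sample. By (6), $\sum(D_i-t_1)_+/t_1$ is a statistic of the kind considered in Lemma 3, with $g(N)=(m-N)_+$ and $w$ a mass $1/t_1$ at $t_1$. Its expectation is $o(1)$ under independence, hence $o(\sqrt n)$ here. Consequently

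$$\sum_i\log D_i=n\Psi(m)-(V-v^*)+o_P(\sqrt n).$$

Substitute this in (5), and use $\int\psi=H(p)$ and $\|\psi-\psi_n\|_2\le Cn^{-2}$. □

### Proof of Lemma 1

All realizations of $h_j$ satisfy $|h_j|\lesssim1$ and have Lipschitz constant $\lesssim n^5$. For a fixed function $h$ with these properties, Lemma 2 gives

$$|\operatorname{cov}_k(h)|\lesssim\min\{1,\ |k|^{-a}+n^5\rho^{|k|}\},$$

with constants independent of $M$. Put $v_r(h)=\sum_{|k|<r}(r-|k|)\operatorname{cov}_k(h)$. For $M$ large enough we get, uniformly,

$$v_q(h_j)\lesssim q,\qquad v_l(h_j)=l\,[Q(h_j)+o(1)].\tag{8}$$

Call $(j_b,j_b+q]$ a short block and $(j_b+q,j_{b+1}]$ a long block. On a long block put $j(i)=j_b$. On a short block with $b\ge1$ put $j(i)=j_b-l$, the end of the previous short block. Elsewhere put $j(i)=i-1$. Lemmas 3 and 4 give

$$\sqrt n\,Z_n=\sum_{i=1}^n\bar h_{j(i)}(U_i)+o_P(\sqrt n).$$

The first short block and the incomplete final piece contribute $\lesssim l$.

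Let $S_b$ be the sum over the $b$-th long block, and put $Y_b=S_b-\mathbf E(S_b\mid\mathcal F_{j_b})$. Then $|S_b|\lesssim l$. Lemma 2, applied to this sum and to its square, yields

$$\sum_b\mathbf E\big|\mathbf E(S_b\mid\mathcal F_{j_b})\big|\lesssim nq^{-a},\qquad \sum_b\mathbf E\big|\mathbf E(Y_b^2\mid\mathcal F_{j_b})-v_l(h_{j_b})\big|\lesssim nlq^{-a}.$$

These two sums are $o(\sqrt n)$ and $o(n)$ respectively.

The same two bounds hold for the short blocks, with $v_q$ in place of $v_l$ and conditioning at time $j_b-l$. So, up to $o_P(\sqrt n)$, their total is a martingale. By (8), its variance is at most $C(\log n)^Cnq/l+o(n)=o(n)$. The short blocks are thus negligible, and (8) completes the proof. □

## 3. Controlling the conditional variance

For $0\le u\le s\wedge t$, let $\mathcal P(s,t,u)$ be the law of $(N',N'')=(\pi+\pi',\ \pi+\pi'')$, where $\pi,\pi',\pi''$ are independent Poisson variables with means $u$, $s-u$, $t-u$. Put

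$$\kappa(s,t,u)=\operatorname{Cov}\big(\mathbf 1\{N'\ge m\},\mathbf 1\{N''\ge m\}\big),$$

and set $\kappa(s,t,u)=\kappa(s,t,s\wedge t)$ for $u>s\wedge t$. Let

$$R(s,t,c)=\int_0^c\kappa(s,t,u)\,du .$$

Lemma 8 lists the elementary properties of these nonnegative functions. The new variance term is $\Gamma_n=\Gamma_n(\lfloor\log n\rfloor)$, where

$$\Gamma_n(L)=\frac1n\iint R\Big(s,t,\ n\sum_{0<|k|\le L}\mu_k(A\times B)\Big)\,\Lambda(dA)\Lambda(dB).\tag{9}$$

We also need the function

$$G(\lambda)=\lambda\int_0^\infty\!\!\int_0^\infty\!\!\int_{\mathbb R}R\big(s,t,\big|[0,s]\cap[v,v+t/\lambda]\big|\big)\,dv\,\frac{ds\,dt}{s^2t^2},\qquad\lambda\ge1.\tag{10}$$

Write $d\Lambda^2=\Lambda(dA)\Lambda(dB)$, $c_k=n\mu_k(A\times B)$ and $c=\sum_{|k|\le K}c_k$. Since $\mu_k$ has uniform marginals, $c_k\le s\wedge t$. For a measure $\nu$ of total mass $|\nu|$ and a function $\phi\ge0$, Fubini's theorem gives

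$$\iint\nu(A\times B)\,\phi(s,t)\,d\Lambda^2=|\nu|\int_{t_0}^{t_1}\!\!\int_{t_0}^{t_1}\phi(s,t)\,\frac{ds\,dt}{st}.\tag{11}$$

**Lemma 5.** *Put $T_n(\tau)=n^{-1}\iint c\,\kappa(s,t,\tau c)\,d\Lambda^2$. Then*

$$\max_{0\le j<n}\mathbf E\big|Q(h_j)-\sigma^2-T_n(j/n)\big|\to0 .$$

**Proof.** Put $\tau=j/n$, $\varepsilon=(\gamma-1/2)/2\le1/4$, $q'=\lceil\sqrt n\rceil$ and $l'=\lceil n^{1/2+\varepsilon}\rceil$. By (11), $T_n\lesssim1$. For functions bounded by a power of $\log n$,

$$|Q(h)-Q(h')|\lesssim\|h-h'\|_1.\tag{12}$$

All estimates below are uniform in $j$.

*Step 1: independent blocks.* In $\{1,\dots,j\}$ keep $J=\lfloor j/(l'+q')\rfloor$ blocks of length $l'$, separated by gaps of length $q'$. At most $Cn^{1-\varepsilon}$ indices are lost. Let $\widetilde N(A)$ count the retained points. Define

$$\widetilde f(u)=\int_{A\ni u}\varphi_A\,\Lambda(dA),\qquad \varphi_A=\mathbf P^*\{\widetilde N(A)+\pi^*\ge m\},$$

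where the probability is over an auxiliary Poisson variable $\pi^*$ with mean $(1-\tau)s$.

Removing one point changes (3) in $L^1$ by $\lesssim1/n$. So does replacing the binomial variable in (3) by $\pi^*$. Hence $\|f_j-\widetilde f\|_1\lesssim n^{-\varepsilon}$. By (12), it suffices to bound the expectation of

$$\Phi=\big|Q(\psi_n-\widetilde f)-\sigma^2-T_n(\tau)\big| .$$

We have $\Phi\lesssim1$. As in Lemma 3, $\Phi$ is Lipschitz in the retained points with a constant polynomial in $n$. Use Lemma 2 to integrate out the blocks one at a time, starting with the last. The total error is $\lesssim J(q')^{-a}\le n^{-\varepsilon}$. We may therefore assume that the blocks are independent.

Changing one block changes $Q(\psi_n-\widetilde f)$ by $\lesssim l'/n$. By the Efron–Stein inequality, its variance is $\lesssim J(l'/n)^2\le l'/n$. It remains to find its mean.

*Step 2: Poisson approximation.* Put $\xi_A=N_{l'}(A)$ and

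$$e(A)=n^{-\varepsilon}+\frac n{l'}\,\mathbf E\,\xi_A\mathbf 1\{\xi_A\ge2\},\qquad u=u(A,B)=\frac n{l'}\,\mathbf P\{\xi_A\ge1,\ \xi_B\ge1\}.$$

Then $u\le s\wedge t$. Since $\xi\mathbf 1\{\xi\ge2\}\le\xi(\xi-1)$, condition B and (2) give

$$\int|A|\,e(A)\,\Lambda(dA)\lesssim n^{-\varepsilon}+l'\sup_{k\ge1}\mathbf P\{d(U_0,U_k)\le t_1/n\}\lesssim n^{-\varepsilon}.$$

Consequently, for every probability measure $\nu$ with uniform marginals,

$$\iint\nu(A\times B)\,[e(A)+e(B)]\,d\Lambda^2\lesssim n^{-\varepsilon}.\tag{13}$$

Outside an event of probability at most $e(A)+e(B)$, no block visits $A$ twice or $B$ twice. Count the blocks that visit only $A$, only $B$, and both. These three multinomial counts are within total variation distance $J[l'(|A|+|B|)]^2\lesssim n^{-\varepsilon}$ of independent Poisson variables with the same means. Further,

$$|Jl'/n-\tau|\le Cn^{-\varepsilon},\qquad 0\le s-\frac n{l'}\mathbf P\{\xi_A\ge1\}\le e(A).$$

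Hence the law of $(\widetilde N(A),\widetilde N(B))$ is within distance $\lesssim e(A)+e(B)$ of $\mathcal P(\tau s,\tau t,\tau u)$.

Adding independent Poisson variables with means $(1-\tau)s$ and $(1-\tau)t$ turns the last law into $\mathcal P(s,t,\tau u)$. So, with $\pi_s$ a Poisson variable of mean $s$,

$$\big|\mathbf E\varphi_A-\mathbf P\{\pi_s\ge m\}\big|\lesssim e(A),\qquad\big|\operatorname{Cov}(\varphi_A,\varphi_B)-\kappa(s,t,\tau u)\big|\lesssim e(A)+e(B).\tag{14}$$

Since $Q$ is a quadratic form,

$$\mathbf EQ(\psi_n-\widetilde f)=Q(\psi_n-\mathbf E\widetilde f)+\iint\Big[\frac cn-(2K+1)|A||B|\Big]\operatorname{Cov}(\varphi_A,\varphi_B)\,d\Lambda^2 .$$

By (14), $\mathbf E\widetilde f$ is within $L^1$-distance $\lesssim n^{-\varepsilon}$ of a constant, and $Q$ ignores constants. By (12) and Lemma 7, the first term is $Q(\psi_n)+o(1)=\sigma^2+o(1)$.

In the second term, (13) and (14) let us replace the covariance by $\kappa(s,t,\tau u)$. We have $\kappa(s,t,\tau u)\le u\le\sum_{|k|<l'}c_k$ and $|A||B|\lesssim n^{-2}$. By (11), the part containing $|A||B|$ is therefore $\lesssim l'/n$. Thus

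$$\mathbf EQ(\psi_n-\widetilde f)=\sigma^2+\frac1n\iint c\,\kappa(s,t,\tau u)\,d\Lambda^2+o(1).$$

*Step 3: replacing $u$ by $c$.* The function $\kappa$ is 1-Lipschitz in its last argument. So it is enough to prove that $n^{-1}\iint c\,|u-c|\,d\Lambda^2\to0$.

Count the pairs $(i,i')$ in one block with $|i-i'|\le K$, $U_i\in A$ and $U_{i'}\in B$. Their expected number is at least $(l'-K)c/n$. Their number is at most

$$\mathbf 1\{\xi_A\ge1,\xi_B\ge1\}+(2K+1)\big[\xi_A\mathbf 1\{\xi_A\ge2\}+\xi_B\mathbf 1\{\xi_B\ge2\}\big].$$

Since $c\lesssim1$, this gives $c-u\lesssim e(A)+e(B)$.

In the other direction, $2\rho^K\le n^{-4}\le|A|\wedge|B|$ for large $n$. By (4), with $\nu=\sum_{|k|>K}\nu_k$,

$$u\le\sum_{|k|<l'}c_k\le c+4l'st/n+n\nu(A\times B).$$

When $u\ge c$ we have $c\le t_1$. Hence in all cases

$$c\,|u-c|\le C(\log n)^C\,c\,[e(A)+e(B)]+t_1\,n\,\nu(A\times B).$$

The first term is negligible by (13). By (11), the second contributes at most $CK^{1-a}\log^4n$, which tends to zero when $M(a-1)>4$. □

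The next lemma shows that large lags do not matter in (9). For a function $\phi$ of two arcs, put

$$\|\phi\|^2=\frac1n\iint\phi^2e^{-(s\vee t)/2}\,d\Lambda^2 .$$

**Lemma 6.** *The quantity $\Gamma_n(L)$ is nondecreasing in $L$, and*

$$\Gamma_n(L)\le C\Big(\sum_{0<|k|\le L}\|c_k\|\Big)^2\le CL^2,\qquad \lim_{L\to\infty}\limsup_{n\to\infty}\,[\Gamma_n(K)-\Gamma_n(L)]=0 .$$

*In particular, $\Gamma_n$ is bounded and $\Gamma_n(K)-\Gamma_n\to0$.*

**Proof.** Monotonicity holds because $\kappa\ge0$. Since $c_k\le\sqrt{st}$, (11) gives $\|c_k\|\le C$. The first bound then follows from $R(s,t,c)\le Cc^2e^{-(s\vee t)/2}$.

Put $c_k'=n\mu_k'(A\times B)$ and $\eta_k=t_1/n+2\rho^{|k|}$. By (4),

$$c_k'\le\min\{s\wedge t,\ \eta_k(s\vee t)\}\le\sqrt{\eta_kst}.$$

So (11) gives $\|c_k'\|\le C\eta_k^{1/4}$. Write $\sum_{0<|k|\le K}c_k=c^\circ+c'+c''$. Here $c^\circ$ collects the lags $0<|k|\le L$, while $c'$ and $c''$ collect the parts $\mu_k'$ and $\nu_k$ of the other lags. By Lemma 8,

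$$R(s,t,c^\circ+c'+c'')-R(s,t,c^\circ)\le Ce^{-(s\vee t)/2}\big[c'(c^\circ+c')+c''(s\wedge t)\big].$$

Using the Cauchy–Schwarz inequality and (11), we obtain

$$\Gamma_n(K)-\Gamma_n(L)\le C\|c'\|\big(\|c^\circ\|+\|c'\|\big)+CL^{1-a}.$$

Finally, $\|c^\circ\|\le CL$ and $\|c'\|\le C\rho^{L/4}+o(1)$. □

We can now state the principal results of the paper.

**Theorem 2.** *Let $m\ge1$ be fixed, and let A, B and C hold. Then the series (1) converges absolutely, the sequence $\Gamma_n\ge0$ given by (9) is bounded, and*

$$\frac{\sqrt n\,[\widehat H_m-H(p)-\Psi(m)+\log m]}{\sqrt{\sigma^2+\Sigma^2+\Gamma_n}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Theorem 3.** *Under the same conditions, the following are equivalent:*

1. *$Z_n\to\mathcal N(0,\sigma^2+\Sigma^2)$ in distribution;*
2. *$\Gamma_n\to0$;*
3. *$C_k(r)=o(r)$ as $r\to0$, for every $k\ge1$.*

*They hold whenever each pair $(X_0,X_k)$, $k\ge1$, has a density.*

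**Proof of Theorem 2.** The first two assertions are in Lemmas 7 and 6. The function $T_n$ is nondecreasing and $\lesssim1$, so $(l/n)\sum_bT_n(j_b/n)$ differs from $\int_0^1T_n$ by $\lesssim q/l+l/n$. Lemmas 1 and 5 now give

$$\frac1n\sum_b\mathbf E(Y_b^2\mid\mathcal F_{j_b})=\sigma^2+\int_0^1T_n(\tau)\,d\tau+o_P(1)=\sigma^2+\frac1n\iint R(s,t,c)\,d\Lambda^2+o_P(1).$$

Separate the lag zero, for which $c_0=n|A\cap B|$. The difference

$$R(s,t,c)-R(s,t,c_0)-R(s,t,c-c_0)$$

vanishes for disjoint arcs, and its absolute value is at most $c-c_0$. Its contribution is therefore

$$\lesssim\sum_{0<|k|\le K}\mathbf P\{d(U_0,U_k)\le2t_1/n\}\lesssim n^{-\gamma}.$$

By monotone convergence, $n^{-1}\iint R(s,t,c_0)\,d\Lambda^2\to G(1)$. Together with Lemma 6, this yields

$$\frac1n\sum_b\mathbf E(Y_b^2\mid\mathcal F_{j_b})=\sigma^2+G(1)+\Gamma_n+o_P(1).$$

The nonrandom part on the right is bounded and is at least $G(1)>0$. A martingale difference array whose entries tend to zero uniformly, and whose conditional variances sum to $1+o_P(1)$, has a standard normal limit [12, Corollary 3.1]. This proves the theorem with $G(1)$ in place of $\Sigma^2$.

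Apply this result to i.i.d. uniform data. Then $\sigma^2=0$. Also $c_k=st/n$ for $k\ne0$, so $\|c_k\|^2\le C/n$ and $\Gamma_n\to0$. Comparison with Theorem 1 gives $G(1)=\Sigma^2$. □

**Proof of Theorem 3.** Statements 1 and 2 are equivalent by Theorem 2.

Let $d_k=d(U_k,U_k')$ for an independent copy $(U_i')$. Using the circular distance in the definition of $C_k(r)$ changes it only by $O(r^2)$. Integration over the positions of the arcs gives

$$\|c_k\|^2=n\int_{t_0}^{t_1}\!\!\int_{t_0}^{t_1}\mathbf E\big[(s-nd_0)_+(t-nd_k)_+\big]\,e^{-(s\vee t)/2}\,\frac{ds\,dt}{s^2t^2}.\tag{15}$$

The integrand, including the factor $n$, is at most

$$n\,\mathbf P\{d_0\le s/n,\ d_k\le t/n\}\,\frac{e^{-(s\vee t)/2}}{st}\le\frac{2(s\wedge t)}{st}\,e^{-(s\vee t)/2}.\tag{16}$$

The right side is integrable. If 3 holds, dominated convergence gives $\|c_{-k}\|=\|c_k\|\to0$ for each $k\ge1$. Lemma 6 then gives 2.

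Conversely, keep in (9) only one lag $k$ and only $s,t\in[2,3]$. There $R(s,t,c_k)\ge c_k^2/C$ by Lemma 8. The computation behind (15) gives, for large $n$,

$$\Gamma_n\ge n\,C_k(1/n)/C.\tag{17}$$

Since $C_k$ is monotone, 2 implies 3.

Finally, if $(X_0,X_k)$ has a density, so does $\mu_k$. We have $C_k(r)/r=\int r^{-1}\mu_k(z+[-r,r]^2)\,\mu_k(dz)$. The integrand is at most 2, and it tends to zero almost everywhere by Lebesgue's differentiation theorem. □

## 4. Examples

**1. Sequences with joint densities.** Suppose that all $\mu_k$, $k\ge1$, have densities bounded by $w(u)w(v)$ for one function $w\in L^2[0,1]$. Then B holds with $\gamma=1$. So the limit is standard whenever $p$ satisfies C and $\beta(k)=O(k^{-a})$ for some $a>1$.

For instance, take a causal Gaussian ARMA sequence with standard normal marginals. Resampling the past innovations gives A for every $a$. The correlations at nonzero lags are bounded in modulus by some $\varrho<1$, and we can take

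$$w(F(x))=C\exp\Big(\frac{\varrho x^2}{2(1+\varrho)}\Big).$$

Conditions A and B involve only $(U_i)$. Hence the limit is also standard after any increasing transformation to a marginal satisfying C, such as the Cauchy law.

**2. Expanding maps.** Let $T:[0,1]\to[0,1]$ have finitely many branches, each a $C^2$ map of a closed interval onto $[0,1]$, with $|T'|\ge\lambda_0>1$. We use three standard facts [4, 13]:

- there is an invariant density $p$ that is Lipschitz and bounded away from zero;
- on each branch interval $I$ of $T^k$ we have $|(T^k)'|\ge1/(C|I|)$, uniformly in $k$;
- the sequence of branch labels is absolutely regular at an exponential rate.

Let $(X_i)$ be the stationary sequence with marginal $p$ and $X_{i+1}=T(X_i)$.

Condition C is clear. On each branch interval $I$ of $T^k$, the set $\{|T^kx-x|\le r\}$ has length at most $Cr|I|$. So B holds with $\gamma=1$. The labels at times $i,\dots,i+k-1$ determine $X_i$ up to $\lambda_0^{-k}$. Reversing time and applying Berbee's lemma to the labels with a gap $k/2$ gives A.

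**Corollary.** *In this setting put $\lambda_k=|(T^k)'(X_0)|\,p(X_k)/p(X_0)$. Then*

$$Z_n\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \sigma^2+\Sigma^2+2\sum_{k\ge1}\mathbf EG(\lambda_k)\Big),$$

*and the series has a finite, strictly positive sum.*

**Proof.** Fix $L$, put $\mu=\sum_{0<|k|\le L}\mu_k$, and let $c^\circ=n\mu(A\times B)$. Then

$$\Gamma_n(L)=\int\mu(dz)\iint\mathbf 1\{z\in A\times B\}\,\frac{R(s,t,c^\circ)}{c^\circ}\,d\Lambda^2 .$$

The measure $\mu$ is carried by finitely many compact $C^1$ curves. These are the graphs of the branches of $F\circ T^k\circ F^{-1}$, $1\le k\le L$, and their reflections in the diagonal. Since $X_i\ne X_j$ almost surely for $i\neq j$, $\mu$-almost every $z$ is an interior point of one curve and lies on no other.

Let such a $z$ lie on a graph with slope $\lambda$. By symmetry take $\lambda>0$; then $\lambda\ge1$ because the marginals are uniform. Write the left endpoints of $A$ and $B$ as $z_1-x'/n$ and $z_2-y'/n$, with $x'\in[0,s]$ and $y'\in[0,t]$. As $n\to\infty$,

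$$c^\circ\to\big|[0,s]\cap[v,v+t/\lambda]\big|,\qquad v=x'-y'/\lambda .$$

Dominated convergence applies, because $R/c^\circ\le C(s\wedge t)e^{-(s\vee t)/2}$. For fixed $v$, the variable $x'$ ranges over exactly this intersection, and $dy'=\lambda\,dv$. So the inner integral tends to $G(\lambda)$. The reflected graphs contribute the same amount.

Thus $\Gamma_n(L)\to2\sum_{k\le L}\mathbf EG(\lambda_k)$. Lemmas 6 and 8 and Theorem 2 finish the proof. □

For the doubling map, $\sigma^2=0$ and $\lambda_k=2^k$. With $m=1$, numerical evaluation of the limit variance gives about $2.9$, against $\pi^2/6-1\approx0.645$ for independent data.

The logistic map $4x(1-x)$ with its unbounded arcsine density is covered too, because $(U_i)$ then follows the tent map. Here

$$\psi(u)=\log\frac\pi4-\sum_{j\ge1}\frac{\cos2\pi ju}{j},\qquad \operatorname{cov}_k(\psi)=\frac{\pi^2}{12}\,2^{-|k|}.$$

The limit variance is $\pi^2/4+\Sigma^2+2\sum_{k\ge1}G(2^k)$.

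**3. A 1-dependent sequence with no limit law.** Let $W:[0,1]\to[0,1]$ flip the first binary digit and reverse the order of the digits in each block of positions $(2^j,2^{j+1}]$, $j\ge0$. This map preserves Lebesgue measure. Take independent uniform variables $\xi_i$ and independent fair bits $\eta_i$. Put $X_i=W(\xi_{i-1})$ if $(\eta_{i-1},\eta_i)=(0,1)$, and $X_i=\xi_i$ otherwise.

The sequence is 1-dependent with uniform marginals. The measure $\mu_1$ is a mixture of the law of $(\xi,W(\xi))$, with weight $1/4$, and Lebesgue measure. Condition B holds with $\gamma=1$, since $|W(\xi)-\xi|\le r$ forces $|\xi-1/2|\le r$.

If $\log_2n=2^j$, then $W$ permutes the dyadic intervals of length $1/n$. Hence $C_1(1/n)\ge1/(16n)$, and $\Gamma_n\ge1/C$ by (17).

If $\log_2n=3\cdot2^{j-1}$, the first $\log_2n$ digits of $\xi$ and of $W(\xi)$ together determine $2^{j+1}$ digits of $\xi$. So every dyadic square of side $1/n$ has $\mu_1$-mass at most $n^{-4/3}$. By (15), (16) and Lemma 6, $\Gamma_n\to0$ along these $n$.

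By Theorem 2, $Z_n$ has two different Gaussian limit points.

**4. The exponent $a=1$ is not enough.** Take independent variables $L_j,\zeta_j,\xi_j$, $j\in\mathbb Z$. The $L_j$ are integers with $\mathbf P\{L_j>k\}=(k+1)^{-2}$ for $k\ge0$, the $\zeta_j$ are fair bits, and the $\xi_j$ are uniform. Let $\iota(i)$ be the least $j\le i$ with $j+L_j>i$. Put $X_i=\xi_i$ if $\zeta_{\iota(i)}=0$, and $X_i=1+2\xi_i$ otherwise.

The density equals $1/2$ on $(0,1)$ and $1/4$ on $(1,3)$, so C holds. The joint densities are uniformly bounded, so the bound in B holds with $\gamma=1$. Resampling all variables with $j\le0$ changes the sequence after time $k$ with probability at most $2/k$. Thus the bound in A holds with $a=1$.

Let $n_1$ be the number of observations in $(1,3)$. Theorem 1, applied conditionally to the two subsamples, gives

$$Z_n=\sqrt n\,\big[\varphi(n_1/n)-\varphi(1/2)\big]+O_P(1),\qquad\varphi(x)=x\log\frac2x-(1-x)\log(1-x).$$

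Here $n_1/n\to1/2$ and $\varphi'(1/2)=\log2\ne0$.

Given $(L_j)$, we have $2n_1-n=\sum_j\pm w_j$ with independent fair signs, where $w_j=\#\{1\le i\le n:\iota(i)=j\}$. The event $\iota(j)=j$ is independent of $L_j$ and has probability $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$. On this event $w_j=L_j$ whenever $1\le j\le n-L_j$. Since $\mathbf EL_j^2=\infty$, truncation and the ergodic theorem give $n^{-1}\sum w_j^2\to\infty$. By the Paley–Zygmund inequality, $(2n_1-n)/\sqrt n$ is not tight. So $Z_n$ is not tight either.

We do not know whether the relation between $a$ and $\gamma$ in B is optimal when $\gamma<1$.

## 5. Appendix

This section contains two elementary lemmas used above.

**Lemma 7.** *Condition C holds if $p$ has finitely many monotone pieces and $\mathbf Ep^{\pm\varepsilon}(X_0)<\infty$ for some $\varepsilon>0$. Under C, there are functions $\psi_n$ on the circle with $|\psi_n|\lesssim1$, Lipschitz constant $\lesssim n^5$, and $\|\psi-\psi_n\|_2\le Cn^{-2}$. If A also holds, the series (1) converges absolutely, $\sigma^2\ge0$, and $Q(\psi_n)\to\sigma^2$.*

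**Proof.** For the first claim, let $E$ consist of $0$, $1$ and the images under $F$ of the endpoints of the pieces. Then $\psi$ is monotone between consecutive points of $E$. If $\operatorname{dist}(u,E)\ge\delta$, then $|\psi|\ge|\psi(u)|$ on an interval of length $\delta$. Hence $\delta e^{\varepsilon|\psi(u)|}\le\int e^{\varepsilon|\psi|}<\infty$, which gives C.

Under C we have $|\psi(u)|\le C\log^C(1/\operatorname{dist}(u,E))$. Take $\delta=n^{-5}$, replace $\psi$ by zero within distance $\delta$ of $E$, and average the result over arcs of length $\delta$. Before averaging, the supremum and the total variation are $\lesssim1$. So the average $\psi_n$ has Lipschitz constant $\lesssim1/\delta$, and $\|\psi-\psi_n\|_2^2\lesssim\delta$.

Lemma 2 applied to $\psi_k$ gives $|\operatorname{cov}_k(\psi)|\le Ck^{-a}\log^Ck+Ck^{-2}$ for $k\ge2$. Thus (1) converges absolutely, and its sum is $\lim n^{-1}\operatorname{Var}\sum_{i\le n}\psi(U_i)\ge0$. Finally, $|Q(\psi_n)-Q(\psi)|\le CKn^{-2}$. □

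**Lemma 8.** *The function $\kappa(s,t,\cdot)$ is nondecreasing and 1-Lipschitz, and*

$$0\le\kappa(s,t,u)\le C\min(u,s,t)\,e^{-(s\vee t)/2}.$$

*If $s,t\in[2,3]$ and $c\le s\wedge t$, then $R(s,t,c)\ge c^2/C$. Moreover, $0<G(\lambda)\le C$.*

**Proof.** We have $\kappa(s,t,0)=0$. Differentiating in the three Poisson means gives, for $u<s\wedge t$,

$$\frac{\partial\kappa}{\partial u}=\mathbf P\{N'=N''=m-1\}.$$

This is positive and at most $\mathbf P\{\pi_{s\vee t}=m-1\}\le\min\{1,Ce^{-(s\vee t)/2}\}$. For $s,t\in[2,3]$ and $u\le1$ it is at least $1/C$, so $R(s,t,c)\ge R(s,t,c/3)\ge c^2/C$.

The length of the intersection in (10) has integral $st/\lambda$ over $v$. Therefore

$$0<G(\lambda)\le C\int_0^\infty\!\!\int_0^\infty\frac{s\wedge t}{st}\,e^{-(s\vee t)/2}\,ds\,dt<\infty .\qquad\square$$
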